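# Exact Transfer Entropy Bounds for Causal Feature Selection with Unbounded Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer entropy (TE) is a common criterion for selecting the features of a time series. Its use in regression is justified by a bound of Bonetti, Metelli and Restelli: if the target satisfies $|Y|\le B$, discarding features raises the optimal mean squared error by at most $2B^2$ times their conditional TE. This bound says nothing about targets with Gaussian or heavier tails. In this paper, we remove the boundedness assumption. For every square-integrable target, scalar or vector-valued, and every $B>0$, we prove that the increase is at most $2B^2\,TE+6\,\mathbb E(|Y|-B)_+^2$, and that both constants are optimal. This follows from a comparison of an arbitrary process with one whose target takes three values. The comparison gives the exact worst-case error for every moment of order $p>2$ and for sub-Gaussian tails, at every level of TE and of noise. We also show that the new bound is tight within a universal factor for each individual law of the target, and exact up to $o(TE)$ for the Gaussian law. Finally, we extend the guarantees of forward and backward selection to unbounded targets.

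## 1 Introduction

A forecasting model is usually trained on a subset of the available time series. A smaller model is easier to fit and to interpret, but each discarded series may carry information about the target. A selection rule should therefore come with a bound on the accuracy that it gives up.

*Transfer entropy* (TE; Schreiber 2000) measures the information that the past of a feature adds to the past of the target. Bonetti, Metelli and Restelli (2023) base their *causal feature selection* algorithms on it. Their main result (Theorem 1 there) concerns the optimal mean squared error $R_{\bar A}$ attainable after the features in a set $A$ are discarded:

$$
R_{\bar A}\le \sigma^2+2B^2\cdot TE_{X_A\to Y|X_{\bar A}}\qquad\text{whenever } |Y_t|\le B. \tag{1}
$$

Here $\sigma^2$ is the optimal error with all the features. Their regression guarantees for the two algorithms, with exact or estimated TE, all follow from (1).

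The assumption $|Y_t|\le B$ excludes autoregressive models with Gaussian noise, including those in the synthetic experiments of that paper. Even for a bounded target, $B$ is set by its most extreme value, however rare. We ask what the right bound is without this assumption.

**Contributions.** Section 2 reviews earlier bounds and Section 3 fixes the notation. In Section 4.1, we prove that

$$
R_{\bar A}\le \sigma^2+2B^2\cdot TE_{X_A\to Y|X_{\bar A}}+6\,\mathbb E(|Y_t|-B)_+^2\qquad\text{for every }B>0,
$$

with optimal constants, for targets in any dimension. We then determine the exact worst-case error for a large family of tail conditions. In Section 4.2, we fix the whole law of the target. We determine the worst case within a factor of 24 for every law, asymptotically for light-tailed scalar laws, and by an exact variational formula for every scalar law. Sections 4.3 and 5 carry the bounds over to the selection algorithms.

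## 2 Related Works

**Bounded Targets.** Bonetti et al. (2023) obtain (1) by adapting to time series a result of Beraha et al. (2019). Inequalities of this type between conditional expectations and conditional mutual information go back to Tao (2006) and Ahlswede (2007); see also Wu and Verdú (2012). They all assume a bounded target.

**Unbounded Targets.** Xu and Raginsky (2022) and Györfi, Linder and Walk (2023) bound the excess risk under exponential moment conditions on the loss. Omanwar, Alajaji and Linder (2025) extend this approach to other divergences. For small information, these bounds are of the order of its square root. For the squared loss, we obtain that order from a fourth moment, with the best constant. Stronger tail conditions give smaller orders, again with the best constants.

A bound linear in TE follows from transportation inequalities (Bobkov and Götze 1999; Bolley and Villani 2005) if *all conditional laws* of the target given the retained variables are sub-Gaussian with a common constant. That assumption depends on the selected set, and our results do not supersede it. Our conditions can be imposed on the law of the target alone, before the selection. We show that no such condition gives a linear bound unless the target is bounded.

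**Information Inequalities.** Our proof writes the Kullback–Leibler divergence as an integral of $\chi^2$-type divergences and bounds each by the Hammersley–Chapman–Robbins argument. This idea is due to Nishiyama (2019) and Nishiyama and Sason (2020), who used it for two distributions with given means and variances. We apply it to the conditional laws of the discarded features given the target, and average in a way that preserves the equality cases. Section 4.2 also uses the decomposition into two-point laws familiar from the Skorokhod embedding (Kallenberg 2002).

## 3 Preliminaries

**Time Series.** We consider a stationary process with real features $X_1,\dots,X_D$ and a target $Y_t$ in a separable real Hilbert space $\mathcal H\ne\{0\}$ with norm $|\cdot|$. The scalar case is $\mathcal H=\mathbb R$. We assume only that $\mathbb E|Y_t|^2<\infty$.

Fix lags $L\ge1$ and $M\ge0$, a set $A\subseteq[D]$ of discarded features, and its complement $\bar A$. We abbreviate

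$$
Y=Y_t,\qquad U=X_A^{t-1:t-L},\qquad Z=\big(X_{\bar A}^{t-1:t-L},\,Y_{t-1:t-M}\big).
$$

The regression error, the irreducible error and the *excess error* are

$$
R_{\bar A}=\inf_g\mathbb E|Y-g(Z)|^2,\qquad \sigma^2=\mathbb E\big|Y-\mathbb E[Y|U,Z]\big|^2,\qquad \mathcal E=R_{\bar A}-\sigma^2 .
$$

By orthogonality, $\mathcal E=\mathbb E\big|\mathbb E[Y|U,Z]-\mathbb E[Y|Z]\big|^2$. A *reference predictor* is any square-integrable $g(Z)$ with values in $\mathcal H$, for instance $0$ or an autoregressive forecast.

A *Young function* is a convex nondecreasing $N:[0,\infty)\to[0,\infty)$ with $N(0)=0$ that is not identically zero. We put $N^{-1}(y)=\max\{r:N(r)\le y\}$.

**Causal Model.** The upper bounds require no causal assumption, and worst cases are taken over all the processes above. Every example in the lower bounds is a structural causal model $Y_t=f(X_1^{t-1},X_2^{t-1},\epsilon_t)$, in which the two features and the noise are independent i.i.d. sequences.

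**Information Theory.** Logarithms are natural. The conditional TE of the discarded features is

$$
TE=TE_{X_A\to Y|X_{\bar A}}=I(Y;U|Z)=\mathbb E\,D_{KL}\big(P_{U|Y,Z}\,\|\,P_{U|Z}\big).
$$

We write $TE_{X\to Y}$ for the case $A=[D]$. A random sign with mean $\theta$ has entropy $\log2-\Phi(\theta)$, where

$$
\Phi(\theta)=\frac{1+\theta}2\log(1+\theta)+\frac{1-\theta}2\log(1-\theta)
=\sum_{k\ge1}\frac{\theta^{2k}}{2k(2k-1)}
=\int_0^1\frac{(1-\lambda)\theta^2}{1-\lambda^2\theta^2}\,d\lambda . \tag{2}
$$

The last two forms follow from $\Phi(0)=\Phi'(0)=0$ and $\Phi''(\theta)=1/(1-\theta^2)$. We write $\Phi^{-1}$ for the inverse of $\Phi$ on $[0,1]$, extended by $\Phi^{-1}(y)=1$ for $y\ge\log2$.

## 4 Transfer Entropy for Unbounded Targets

This section states the error bounds, examines their tightness for a given target, and applies them to feature selection. Proofs that are not given here are in Appendix A.

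### 4.1 Regression Error Bounds

**Theorem 1.** *For every reference predictor $g$ and every $B>0$,*

$$
R_{\bar A}\le\sigma^2+2B^2\cdot TE+6\,\mathbb E\big(|Y-g(Z)|-B\big)_+^2. \tag{3}
$$

*The constant $2$ cannot be lowered, whatever replaces $6$. With the constant $2$, the constant $6$ cannot be lowered.*

If $g=0$ and $|Y|\le B$, the last term vanishes and we recover (1). In general $B$ is a free parameter, and the bound pays only for the overshoot beyond it.

Theorem 1 comes from a comparison with the following process. Let $w,\theta\in(0,1]$ and $\rho>0$, and let $e\in\mathcal H$ be a unit vector. The *canonical process* is

$$
Y_t=\rho\,X_1^{t-1}X_2^{t-1}\epsilon_t\,e,\qquad A=\{2\},
$$

where $X_1^t$ is Bernoulli with mean $w$, $X_2^t$ is a fair sign, and $\epsilon_t$ is a sign with mean $\theta$, all independent. Older lags are independent of $(X_1^{t-1},X_2^{t-1},\epsilon_t)$. Hence this process has

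$$
\mathcal E=w\rho^2\theta^2,\qquad TE=w\Phi(\theta),\qquad \sigma^2=w\rho^2(1-\theta^2),\qquad \mathbb E\,N(|Y|)^2=wN(\rho)^2. \tag{4}
$$

**Theorem 2.** *For every process with $\mathcal E>0$, there exist $w,\theta\in(0,1]$ and $\rho>0$ such that*

$$
\mathcal E=w\rho^2\theta^2,\qquad TE\ge w\Phi(\theta),\qquad \sigma^2\ge w\rho^2(1-\theta^2),
$$

*and, for all Young functions $N$ and all reference predictors $g$ simultaneously,*

$$
\mathbb E\,N(|Y-g(Z)|)^2\ge wN(\rho)^2 .
$$

Thus every process is matched by a canonical one that has the same excess error and no larger TE, noise or tail moments. Worst-case problems over all processes reduce to problems in one real variable.

**Theorem 3.** *Let $N$ be a Young function, $T>0$ and $s\in[0,\infty]$. Consider the processes with $TE\le T$, $\sigma\le s$, and $\mathbb E\,N(|Y-g(Z)|)^2\le1$ for some reference predictor $g$. The supremum of their excess errors is*

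$$
\Gamma_N(T,s)=\sup_{0<w\le1}\ \theta_w^2\,\min\Big\{w\,N^{-1}(w^{-1/2})^2,\ \frac{s^2}{1-\theta_w^2}\Big\},\qquad \theta_w=\Phi^{-1}(T/w), \tag{5}
$$

*where the second entry of the minimum is $+\infty$ if $\theta_w=1$. In particular, the following hold for $s=\infty$.*

*(a) Under the condition $\mathbb E|Y-g(Z)|^p\le\kappa^p$, with $2<p<\infty$, the supremum is*

$$
\begin{cases}
\kappa^2\,\theta_*^2\,(T/T_*)^{1-2/p}, & T\le T_*,\\[2pt]
\kappa^2\,\Phi^{-1}(T)^2, & T\ge T_*.
\end{cases}
$$

*Here $\theta_*$ is the unique root in $(0,1)$ of $\theta\operatorname{artanh}\theta=\frac{2p}{p-2}\Phi(\theta)$, and $T_*=\Phi(\theta_*)$. Consequently, $c_p=\theta_*^2/T_*^{1-2/p}$ is the best constant in $\mathcal E\le c_p\,\kappa^2\,TE^{1-2/p}$.*

*(b) Under the condition $\mathbb E\exp(|Y-g(Z)|^2/\kappa^2)\le2$, the supremum is*

$$
\kappa^2\sup_{0<w\le1}w\log\Big(1+\frac1w\Big)\,\Phi^{-1}(T/w)^2\ \le\ 2\kappa^2\,T\log\Big(1+\frac1{2T}\Big),
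$$

*and the ratio of the two sides tends to $1$ as $T\to0$.*

None of these values depends on the dimension of the target.

**Remark 1 (About relative errors).** Numerically, $c_4\approx1.205$. Take $g(Z)=\mathbb E[Y|Z]$, and let $k=\mathbb E|Y-g(Z)|^4/R_{\bar A}^2$ be the kurtosis of the residual. Part (a) then gives the scale-free bound
$$R_{\bar A}\le\frac{\sigma^2}{1-c_4\sqrt{k\cdot TE}}$$
whenever the denominator is positive.

**Remark 2 (About clipping).** Applying (1) to a scalar target clipped at $\pm B$ gives $\sqrt{\mathcal E}\le\sqrt{2B^2\,TE}+\sqrt{\mathbb E(|Y|-B)_+^2}$. This yields the orders of magnitude in (a) and (b), which resemble those of covariance inequalities for mixing processes (Rio 1993). It does not yield the exact values. Nor does it yield (3), because squaring leaves a cross term.

**Remark 3 (About other divergences).** Let $\chi_\lambda$ be the divergence defined in (8) below, and let $\omega$ be a finite measure on $(0,1)$. Replace $D_{KL}$ in the definition of TE by $\int\chi_\lambda\,d\omega(\lambda)$, and replace $\Phi(\theta)$ by $\int\theta^2(1-\lambda^2\theta^2)^{-1}d\omega(\lambda)$. Then (4) and Theorem 2 hold with the same proofs. The densities $\lambda$ and $\min\{\lambda(1-\alpha),\alpha(1-\lambda)\}$ give the reverse Kullback–Leibler and $\alpha$-Jensen–Shannon divergences considered by Omanwar et al. (2025).

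### 4.2 Tightness for a Given Target

Theorem 3 lets the law of the target vary within a class. We now fix a law $\mu$ with finite second moment. Define the worst case and the optimized bound of Theorem 1 by

$$
\Gamma_\mu(T)=\sup\{\mathcal E:\ Y\sim\mu,\ TE\le T\},\qquad
\Lambda_\mu(T)=\inf_{c\in\mathcal H,\ B>0}\Big\{2B^2T+6\,\mathbb E_\mu(|Y-c|-B)_+^2\Big\}.
$$

Our lower bounds use processes in which the retained variables leave two possible values for the target. A *pairing* of $\mu$ is a random quadruple $(a,b,x,\theta)$ with $a,b\in\mathcal H$ and $|x|\le\theta\le1$, such that

$$
\mu=\mathbb E\Big[\frac{1-x}2\,\delta_a+\frac{1+x}2\,\delta_b\Big].
$$

Its *gain* is $\frac14\mathbb E[|b-a|^2(\theta^2-x^2)]$ and its *cost* is $\mathbb E[\Phi(\theta)-\Phi(x)]$.

**Lemma 1.** *For every pairing of $\mu$ there is a process with $Y\sim\mu$ whose excess error equals the gain and whose TE is at most the cost.*

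**Theorem 4.** *(a) For every $\mu$ and every $T>0$,*
$$\tfrac1{24}\Lambda_\mu(T)\le\Gamma_\mu(T)\le\Lambda_\mu(T).$$
*If $\mu$ has unbounded support, then $\Gamma_\mu(T)/T\to\infty$ as $T\to0$.*

*(b) Let $\mu$ be a nondegenerate law on $\mathbb R$ with quantile function $q$, and put $h(u)=(q(1-u)-q(u))/2$. Suppose that $h$ is slowly varying at $0$, that is, $h(cu)/h(u)\to1$ as $u\to0$ for each $c>0$. Then*
$$\Gamma_\mu(T)\sim\Lambda_\mu(T)\sim2\,h(T)^2\,T\qquad(T\to0).$$

*(c) Let $\mu=\mathcal N(0,1)$. As $T\to0$, both $\Gamma_\mu(T)$ and $\Lambda_\mu(T)$ equal*

$$
T\Big(4\log\frac1T-6\log\log\frac1T+4+2\log\frac9{4\pi}+o(1)\Big). \tag{6}
$$

By part (a), no finite constant can stand in for $B$ in (1) when the target is unbounded. Part (b) covers the Gaussian, exponential, gamma and log-normal laws. For them, the correct replacement for $B$ is half the distance between the quantiles at levels $TE$ and $1-TE$.

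For scalar targets, pairings describe the worst case exactly.

**Theorem 5.** *For every law $\mu$ on $\mathbb R$ with finite variance, $\Gamma_\mu(T)$ is the supremum of the gains of the pairings of $\mu$ with cost at most $T$.*

*Moreover, let $C>0$ and let $\psi:\mathbb R\to[0,\infty)$ be measurable. The inequality $\mathcal E\le C\cdot TE+\mathbb E\,\psi(Y)$ holds for all processes with a scalar target if and only if*

$$
\frac{(b-a)^2}4(\theta^2-x^2)\le C\big(\Phi(\theta)-\Phi(x)\big)+\frac{1-x}2\psi(a)+\frac{1+x}2\psi(b) \tag{7}
$$

*for all real $a,b$ and all $|x|\le\theta\le1$.*

### 4.3 Algorithms

We consider the two *Transfer Entropy Feature Selection* (TEFS) procedures of Bonetti et al. (2023), with a general threshold $\tau>0$.

**Backward Approach.** Start with all the features. At each step, find the retained feature with the least TE given the other retained ones. Remove it if the sum of the TE values of the removed features, including this one, is at most $\tau$. Otherwise stop.

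**Forward Approach.** Start with no features. At each step, add the feature with the largest TE given those already selected. Stop when the sum of these values reaches $\tau$ or no feature is left. Here we assume $\tau\le TE_{X\to Y}<\infty$.

Let $\Gamma$ denote either $\Lambda_\mu$, where $\mu$ is the law of the target, or $\Gamma_N(\cdot,s)$, where $\mathbb E\,N(|Y|)^2\le1$ and $\sigma\le s$. Put $\Gamma(0)=0$. In both cases $\Gamma$ is nondecreasing, and Theorems 1–3 give $\mathcal E\le\Gamma(TE)$ for every discarded set.

**Theorem 6.** *The features selected by Backward TEFS have regression error at most $\sigma^2+\Gamma(\tau)$. Those selected by Forward TEFS have regression error at most $\sigma^2+\Gamma(TE_{X\to Y}-\tau)$.*

*Proof.* By the chain rule for mutual information, the backward sum equals the conditional TE of the discarded set, which is therefore at most $\tau$. The forward sum equals the TE of the selected set. By the chain rule again, the features left out have conditional TE at most $TE_{X\to Y}-\tau$. ∎

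**Remark 4 (About the threshold).** Backward TEFS guarantees an error of at most $\sigma^2+\delta$ when
$$\tau=\frac{\delta-6\,\mathbb E(|Y|-B)_+^2}{2B^2}.$$
For every $\delta>0$ and every square-integrable target, this is positive once $B$ is large enough. If $|Y|\le B$, it is the original threshold $\delta/(2B^2)$.

## 5 Transfer Entropy Estimation and Finite-Sample Analysis

**TE Estimation.** TE is unchanged by invertible transformations of the variables, so an unbounded scalar target can be mapped into $(0,1)$ before estimation. Bonetti et al. (2023) use the kernel estimator of Singh and Póczos (2014), whose concentration bound is proved for independent samples. Santana and Ferreira (2026) give bounds for dependent data on finite alphabets. We do not propose a new estimator, and take its accuracy as a hypothesis.

**Finite-Sample Bound.** The estimation error enters only through the argument of $\Gamma$.

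**Theorem 7.** *Suppose that, with probability at least $1-\eta$, all TE estimates used by the algorithm are within $\varepsilon$ of their true values. Let $K$ be the number of features removed or added. With the same probability, the regression errors of Backward and Forward TEFS are at most*

$$
\sigma^2+\Gamma(\tau+K\varepsilon)\qquad\text{and}\qquad\sigma^2+\Gamma(TE_{X\to Y}-\tau+K\varepsilon),
$$

*respectively. If the stopping test uses a single estimate for the whole discarded (respectively, selected) set, then $K\varepsilon$ can be replaced by $\varepsilon$.*

*Proof.* If no feature is left out, the excess error is zero. Otherwise, the output satisfies the threshold condition with estimated values. The estimated sum differs from the true one by at most $K\varepsilon$, and a single estimate differs by at most $\varepsilon$. The proof of Theorem 6 now applies. ∎

With $\tau=\delta/(2B^2)$, the backward bound for $\Gamma=\Lambda_\mu$ is at most $\sigma^2+\delta+2B^2K\varepsilon+6\,\mathbb E(|Y|-B)_+^2$. For $|Y|\le B$, this has the form of Theorem 5 of Bonetti et al. (2023).

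## 6 Conclusions and Future Developments

Transfer entropy controls the regression error caused by feature selection for every square-integrable target. Boundedness can be replaced by a tail term with optimal constant $6$, while keeping the coefficient $2B^2$. Under moment and sub-Gaussian conditions, a three-valued target gives the exact worst case in every dimension.

Our results concern the squared loss. For a fixed vector-valued law, we determine the worst case only up to a constant factor. For a fixed scalar law, the formula of Theorem 5 is variational, and it would be useful to find the optimal pairings explicitly.

## A Transfer Entropy for Unbounded Targets: Proofs

We begin with Theorem 2, from which Theorems 1 and 3 follow.

### Proof of Theorem 2

**Choice of the parameters.** Put

$$
V=\mathbb E[Y|U,Z]-\mathbb E[Y|Z],\qquad m=\mathbb E[V|Y,Z].
$$

Then $\mathbb E[V|Z]=0$ and $\mathbb E|V|^2=\mathbb E\langle V,Y\rangle=\mathcal E$. Hence, for every reference predictor $g$,

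$$
\mathcal E=\mathbb E\langle V,Y-g(Z)\rangle=\mathbb E\langle m,Y-g(Z)\rangle\le\mathbb E\big[|m|\,|Y-g(Z)|\big].
$$

Since $\mathcal E>0$, the variable $m$ is not almost surely zero. Define

$$
w=\frac{(\mathbb E|m|)^2}{\mathbb E|m|^2},\qquad \theta^2=\frac{\mathbb E|m|^2}{\mathcal E},\qquad \rho=\frac{\mathcal E}{\mathbb E|m|}.
$$

Jensen's inequality gives $w,\theta\in(0,1]$, and $w\rho^2\theta^2=\mathcal E$ by substitution.

**Tails and noise.** By the bound on $\mathcal E$ above, $\rho$ is at most the mean of $|Y-g(Z)|$ under the probability measure with density $|m|/\mathbb E|m|$. We use the monotonicity of $N$, Jensen's inequality under this measure, and the Cauchy–Schwarz inequality:

$$
N(\rho)\le\frac{\mathbb E\big[|m|\,N(|Y-g(Z)|)\big]}{\mathbb E|m|}\le w^{-1/2}\big(\mathbb E\,N(|Y-g(Z)|)^2\big)^{1/2}.
$$

This is the last claim of the theorem. For $N(r)=r$ and $g(Z)=\mathbb E[Y|Z]$, it gives $w\rho^2\le\sigma^2+\mathcal E$. Therefore $\sigma^2\ge w\rho^2(1-\theta^2)$.

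**Transfer entropy.** Fix a value of $(Y,Z)$. Let $P=P_{U|Y,Z}$ and $Q=P_{U|Z}$, with densities $p,q$ with respect to $\nu=P+Q$. For $0<\lambda<1$, put

$$
r_\lambda=(1-\lambda)q+\lambda p,\qquad \chi_\lambda=\int\frac{(p-q)^2}{r_\lambda}\,d\nu. \tag{8}
$$

Taylor's formula for $y\log y$ gives

$$
p\log\frac pq-p+q=\int_0^1(1-\lambda)\frac{(p-q)^2}{r_\lambda}\,d\lambda .
$$

This also holds when $p=0<q$, where both sides equal $q$, and when $q=0<p$, where both are infinite. By Tonelli's theorem,

$$
TE=\int_0^1(1-\lambda)\,\mathbb E\chi_\lambda\,d\lambda. \tag{9}
$$

For the fixed value of $Z$, write $V=v(U)$. Then $\int v\,dQ=0$ and $\int v\,dP=m$. So $v$ has mean $\lambda m$ under $r_\lambda$, and

$$
S_\lambda:=\int|v-\lambda m|^2\,r_\lambda\,d\nu=(1-\lambda)\int|v|^2dQ+\lambda\int|v|^2dP-\lambda^2|m|^2 .
$$

Both integrals on the right have expectation $\mathbb E|V|^2=\mathcal E$. Thus $\mathbb ES_\lambda=\mathcal E(1-\lambda^2\theta^2)$.

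Since $\int(p-q)\,d\nu=0$, we have $m=\int(v-\lambda m)(p-q)\,d\nu$. The Cauchy–Schwarz inequality gives $|m|\le\sqrt{S_\lambda\chi_\lambda}$. A second application, now over $(Y,Z)$, gives $(\mathbb E|m|)^2\le\mathbb ES_\lambda\cdot\mathbb E\chi_\lambda$. As $(\mathbb E|m|)^2=w\theta^2\mathcal E$, we obtain

$$
\mathbb E\chi_\lambda\ge\frac{w\theta^2}{1-\lambda^2\theta^2}.
$$

Substituting in (9) and using (2) gives $TE\ge w\Phi(\theta)$. ∎

### Proof of Theorem 1

We may assume $\mathcal E>0$. Take $w,\rho,\theta$ from Theorem 2.

We have $k(2k-1)\le6^{k-1}$ for all $k\ge1$, because equality holds at $k=1$ and consecutive values of the left side have ratio at most $6$. By (2),

$$
\frac{\theta^2}{1-\theta^2/6}=\sum_{k\ge1}\frac{\theta^{2k}}{6^{k-1}}\le2\Phi(\theta).
$$

Let $z=(\rho-B)_+$. The Cauchy–Schwarz inequality with weights $1-\theta^2/6$ and $\theta^2/6$ gives

$$
\rho^2\theta^2\le\theta^2(B+z)^2\le\frac{B^2\theta^2}{1-\theta^2/6}+6z^2\le2B^2\Phi(\theta)+6z^2 .
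$$

Multiply by $w$ and apply Theorem 2 with $N(r)=(r-B)_+$. This proves (3).

For optimality, use canonical processes with $w=1$ and $g=0$, and let $\theta\to0$. If $\rho=B$, the tail term vanishes and $\mathcal E/(B^2\,TE)=\theta^2/\Phi(\theta)\to2$. If $\rho=B(1+\theta^2/6)$, then

$$
\mathcal E-2B^2\,TE=B^2\Big(\frac{\theta^4}6+O(\theta^6)\Big),\qquad \mathbb E(|Y|-B)_+^2=\frac{B^2\theta^4}{36},
$$

and the ratio of these quantities tends to $6$. ∎

### Proof of Theorem 3

Consider an admissible process with $\mathcal E>0$. The parameters of Theorem 2 satisfy

$$
\theta\le\theta_w,\qquad \rho\le N^{-1}(w^{-1/2}),\qquad w\rho^2(1-\theta_w^2)\le w\rho^2(1-\theta^2)\le s^2.
$$

Hence $\mathcal E=w\rho^2\theta^2\le\Gamma_N(T,s)$.

Conversely, fix $w$ for which the minimum in (5) is positive. Take $\theta=\theta_w$, and choose $\rho$ so that $w\rho^2$ equals that minimum. By (4), this canonical process is admissible and its excess error is the corresponding term of (5). This proves the formula.

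**(a)** Use the Young function $N(r)=(r/\kappa)^{p/2}$. Formula (5) is the supremum of $\kappa^2w^{1-2/p}\theta^2$ over $w,\theta\in(0,1]$ with $w\Phi(\theta)\le T$. Maximizing first over $w$ gives

$$
\kappa^2\sup_{0<\theta\le1}\ \theta^2\min\{1,T/\Phi(\theta)\}^{1-2/p}. \tag{10}
$$

The ratio $\theta\Phi'(\theta)/\Phi(\theta)$ is the mean of $2k$ under weights proportional to the terms of the series (2). Its derivative with respect to $\log\theta$ is the corresponding variance, so it is strictly increasing. Since $\Phi'=\operatorname{artanh}$, it goes from $2$ to $\infty$ on $(0,1)$.

It follows that $\theta_*$ exists and is unique, and that $\theta^2/\Phi(\theta)^{1-2/p}$ increases before $\theta_*$ and decreases after it. The function in (10) is also increasing for $\theta\le\Phi^{-1}(T)$. Its maximum is therefore at $\max\{\theta_*,\Phi^{-1}(T)\}$, which gives the stated value. Finally, (10) is at most $c_p\kappa^2T^{1-2/p}$ for every $T$, with equality for $T\le T_*$.

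**(b)** By scaling, assume $\kappa=1$. Let $F(r)=e^{r^2}-1$ and $N=\sqrt F$. Convexity of $N$ amounts to $2FF''\ge(F')^2$. This simplifies to $(1+r^2)e^{r^2}\ge1+2r^2$, which is true. Since $N^{-1}(w^{-1/2})^2=\log(1+1/w)$, the exact value follows from (5).

From $\Phi(\theta)\ge\theta^2/2$ we get $w\theta_w^2\le\min\{w,2T\}$. The upper bound follows for $w\ge2T$ because $\log(1+1/w)$ decreases, and for $w\le2T$ because $w\log(1+1/w)$ increases.

For a fixed $\theta$ and small $T$, the choice $w=T/\Phi(\theta)$ gives a value asymptotic to $\frac{\theta^2}{\Phi(\theta)}T\log\frac1T$. Letting $\theta\to0$ proves the last claim. ∎

### Proof of Lemma 1

Let all $X_1^t,X_2^t,\epsilon_t$ be independent and uniform on $[0,1]$, and let $A=\{2\}$. Generate $(a,b,x,\theta)$ as a measurable function of $X_1^{t-1}$, which is possible for any law on a Polish space.

If $\theta=0$, set $\zeta=0$. Otherwise set $\zeta=\theta$ when $X_2^{t-1}\le(1+x/\theta)/2$, and $\zeta=-\theta$ when not. Set $S=1$ when $\epsilon_t\le(1+\zeta)/2$, and $S=-1$ when not. Finally, define

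$$
Y_t=\frac{a+b}2+S\,\frac{b-a}2 .
$$

Older lags are independent of $(X_1^{t-1},X_2^{t-1},\epsilon_t)$. So $\mathbb E[S|U,Z]=\zeta$ and $\mathbb E[S|Z]=x$. It follows that $Y\sim\mu$ and that $\mathcal E=\frac14\mathbb E[|b-a|^2(\zeta-x)^2]$, which is the gain. Since $Y$ is a function of $(S,Z)$,

$$
TE\le I(S;U|Z)=\mathbb E[\Phi(\zeta)-\Phi(x)],
$$

which is the cost. ∎

### Proof of Theorem 4

**(a)** The upper bound is Theorem 1 with a constant reference predictor.

For the lower bound, let $a,b$ be independent with law $\mu$. Put $r=|b-a|/2$ and $u=\min\{1,T/\log2\}$. Using extra randomness to break ties, choose an event $G$ of probability $u$ and a number $B_0\ge0$ such that $r\ge B_0$ on $G$ and $r\le B_0$ outside $G$. If $u=1$, choose $B_0=0$.

The pairing $(a,b,0,\mathbf 1_G)$ has cost $u\log2\le T$. By Lemma 1,

$$
\Gamma_\mu(T)\ge\gamma:=\mathbb E[r^2\mathbf 1_G]\ge B_0^2u .
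$$

Let $c$ be the mean of $\mu$. Jensen's inequality in $b$ gives

$$
\mathbb E(|a-c|-2B_0)_+^2\le4\,\mathbb E(r-B_0)_+^2\le4\,\mathbb E[(r^2-B_0^2)\mathbf 1_G]=4(\gamma-B_0^2u).
$$

Take $B=2B_0$ in the definition of $\Lambda_\mu$, or let $B\to0$ if $B_0=0$. In both cases $B_0^2T=B_0^2u\log2$, so

$$
\Lambda_\mu(T)\le8B_0^2u\log2+24(\gamma-B_0^2u)\le24\gamma .
$$

If $\mu$ has unbounded support, then $r$ is unbounded, and $B_0\to\infty$ as $T\to0$. Hence $\Gamma_\mu(T)/T\ge B_0^2/\log2\to\infty$.

**(b)** Take $c=(q(T)+q(1-T))/2$ and $B=h(T)$. Since $h$ is nonincreasing and nonnegative on $(0,\frac12)$,

$$
\begin{aligned}
\mathbb E(|Y-c|-B)_+^2&=\int_0^T\Big[\big(q(1-u)-q(1-T)\big)^2+\big(q(T)-q(u)\big)^2\Big]du\\
&\le4\int_0^T\big(h(u)-h(T)\big)^2du\ \le\ 4\int_0^T\big(h(u)^2-h(T)^2\big)du .
\end{aligned}
$$

Karamata's theorem (Bingham, Goldie and Teugels 1987) states that $\int_0^T\ell(u)\,du\sim T\ell(T)$ as $T\to0$ for every positive measurable $\ell$ that is slowly varying at $0$. With $\ell=h^2$, the last expression is $o(Th(T)^2)$. Thus $\Lambda_\mu(T)\le(2+o(1))Th(T)^2$.

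For the lower bound, fix $\theta_0\in(0,1]$ and let $T<\Phi(\theta_0)$. Let $\xi$ be uniform on $(0,\frac12)$. Take $a=q(\xi)$, $b=q(1-\xi)$ and $x=0$. Set $\theta=\theta_0$ if $\xi<T/(2\Phi(\theta_0))$, and $\theta=0$ otherwise. This pairing has cost $T$, and its gain is at least

$$
\frac{\theta_0^2}{\Phi(\theta_0)}\,T\,h\Big(\frac T{2\Phi(\theta_0)}\Big)^2\ \sim\ \frac{\theta_0^2}{\Phi(\theta_0)}\,T\,h(T)^2 .
$$

Apply Lemma 1, and let first $T\to0$ and then $\theta_0\to0$.

**(c)** Let $W$ be standard normal with density $\varphi$, and put $z=(|W|-B)_+$. Substituting $z=y/B$ and using dominated convergence, we get for $k=1,2$, as $B\to\infty$,

$$
\mathbb Ez^k\sim\mathbb E[z^k\mathbf 1_{z\le1}]\sim\frac{2\,k!\,\varphi(B)}{B^{k+1}}. \tag{11}
$$

For $B\ge6$, consider the pairing

$$
b=-a=|W|,\qquad x=0,\qquad \theta^2=\frac{6z}B\,\mathbf 1_{z\le1}.
$$

Its cost $T_B=\mathbb E\,\Phi(\theta)$ is positive, continuous in $B$, and tends to $0$. So it takes every sufficiently small positive value, and it is enough to prove (6) at $T=T_B$.

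Since $\theta^2\le6/B$, we have $2\Phi(\theta)=\theta^2+(1+o(1))\theta^4/6$ uniformly. By (11),

$$
T_B\sim\frac{6\varphi(B)}{B^3},\qquad 6\,\mathbb Ez^2\sim4T_B. \tag{12}
$$

Where $\theta>0$, we have $W^2-B^2\ge2Bz$. The gain $\mathbb E[W^2\theta^2]$ therefore satisfies

$$
\begin{aligned}
\mathbb E[W^2\theta^2]-2B^2T_B&=\mathbb E\Big[(W^2-B^2)\theta^2-(1+o(1))\frac{B^2\theta^4}6\Big]\\
&\ge(12-6-o(1))\,\mathbb E[z^2\mathbf 1_{z\le1}]=(4-o(1))\,T_B .
\end{aligned}
$$

On the other hand, $\Lambda_\mu(T_B)\le2B^2T_B+6\,\mathbb Ez^2$. By Lemma 1, part (a) and (12), both $\Gamma_\mu(T_B)$ and $\Lambda_\mu(T_B)$ equal $T_B(2B^2+4+o(1))$.

It remains to express $B$ through $\ell=\log(1/T_B)$. By (12),

$$
\ell=\frac{B^2}2+3\log B+\frac12\log(2\pi)-\log6+o(1).
$$

Hence $\log B=\frac12\log(2\ell)+o(1)$, and $2B^2=4\ell-6\log\ell+2\log\frac9{4\pi}+o(1)$. This proves (6). ∎

### Proof of Theorem 5

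We show that every process with a scalar target $Y\sim\mu$ yields a pairing of $\mu$ with gain at least $\mathcal E$ and cost at most $TE$.

Given $Z$, let $\nu$ be the law of $Y$ and let $c$ be its mean. Define a law for $(a,b)$ by giving mass $\nu(\{c\})$ to $(c,c)$ and, unless $\nu=\delta_c$, adding

$$
\frac{(b-a)\,\nu(da)\,\nu(db)}{\int(y-c)_+\,\nu(dy)}\qquad\text{on }\{a<c<b\}.
$$

Since $\int(y-c)_+d\nu=\int(c-y)_+d\nu$, this is a probability law, and mixing over it the laws on $\{a,b\}$ with mean $c$ gives back $\nu$. We thus have a joint law of $(Z,a,b,Y)$ that extends the law of $(Z,Y)$.

On the original probability space, draw $(a,b)$ from its conditional law given $(Y,Z)$, conditionally independently of $U$. Put $Z'=(Z,a,b)$. By construction and the chain rule,

$$
\mathbb E[Y|Z']=\mathbb E[Y|Z],\qquad I(Y;U|Z')\le I(Y,a,b\,;U|Z)=TE.
$$

Write $Y=\frac{a+b}2+S\frac{b-a}2$ with $S=\pm1$, taking $S=1$ if $a=b$. Define

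$$
x=\mathbb E[S|Z'],\qquad \zeta=\mathbb E[S|U,Z'],\qquad \theta=\big(\mathbb E[\zeta^2|Z']\big)^{1/2}.
$$

Then $|x|\le\theta\le1$, and $(a,b,x,\theta)$ is a pairing of $\mu$. Its gain is

$$
\mathbb E\big(\mathbb E[Y|U,Z']-\mathbb E[Y|Z']\big)^2=\mathbb E\big(\mathbb E[Y|U,Z']-\mathbb E[Y|Z]\big)^2\ge\mathcal E,
$$

by Jensen's inequality given $(U,Z)$. The function $y\mapsto\Phi(\sqrt y)$ is convex by (2). So the cost satisfies

$$
\mathbb E[\Phi(\theta)-\Phi(x)]\le\mathbb E[\Phi(\zeta)-\Phi(x)]=I(S;U|Z')=I(Y;U|Z')\le TE .
$$

Together with Lemma 1, this proves the formula for $\Gamma_\mu$.

If (7) holds, taking its expectation over this pairing gives $\mathcal E\le C\cdot TE+\mathbb E\,\psi(Y)$. Conversely, applying that inequality to the process of Lemma 1 for a deterministic quadruple $(a,b,x,\theta)$ gives (7). ∎
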